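\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\opt}{\mathrm{opt}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Condition-free linear convergence of the Douglas-Rachford algorithm via rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear rate of the Douglas-Rachford algorithm for $\min_x\{f(x)+g(x)\}$ is governed by an error bound constant, which can be arbitrarily large or infinite. We show that this constant can be eliminated by periodically rescaling the variables. For an arbitrary closed convex $f$ and an arbitrary separable closed convex $g$ on $\R^n$, our rescaled Douglas-Rachford algorithm reaches relative accuracy $\epsilon$ in $O(\sqrt n\log(n/\epsilon))$ iterations. We assume only that a primal-dual solution lies in a known box. This is the classical iteration bound of interior-point methods, but the algorithm uses no barrier function, derivative, or function value. Each iteration evaluates the proximal mapping of $f$ once and that of $g$ twice, in a diagonal metric. More generally, changing the metric only every $T$ iterations leads to $O(\sqrt{n/T}\log(n/\epsilon))$ rescalings, so logarithmically many rescalings suffice when $T=n$. With matrix-valued metrics we obtain a linear rate that depends only on the dimension for every pair of closed convex functions. As an application, we compute maximum support points of both $L\cap\R^n_+$ and $L^\perp\cap\R^n_+$, for a linear subspace $L$ with condition measure $\sigma$, using $O(\log(n/\sigma))$ rescalings and $O(n^3\log(n/\sigma))$ arithmetic operations. The main result carries over to the alternating direction method of multipliers (ADMM) with one penalty parameter per constraint.
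\end{abstract}

{\small\noindent{\bf Keywords:} Douglas-Rachford algorithm; ADMM; rescaling; linear convergence; maximum support; Fenchel duality}

\section{Introduction.}

Let $f$ and $g$ be closed proper convex functions on $\R^n$, and put $g_*(u):=g^*(-u)$. The Douglas-Rachford algorithm~\cite{DR,LM} solves the Fenchel pair
\begin{equation}\label{eq.pair}
\min_x\{f(x)+g(x)\}\qquad\text{and}\qquad\min_u\{f^*(u)+g_*(u)\}
\end{equation}
by iterating a mapping $F$ built from the proximal mappings of $f$ and $g$. Pe\~na, Vera, and Zuluaga~\cite{PVZ} proved that each iteration multiplies the squared distance to the fixed points by at most $1-1/H^2$, provided this distance is at most $H\|w-F(w)\|$. Such an error bound is also necessary for a uniform linear decrease of the distance~\cite{vTPVZ}. The constant $H$ is unbounded over pairs of lines in the plane, and it is infinite for $f=0$ and $g(x)=x^4$. Hence no analysis of the iteration with a fixed metric can give a rate that depends only on $n$.

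The same article~\cite{PVZ} shows that the algorithm eventually identifies the maximum support sets of $L\cap\R^n_+$ and $L^\perp\cap\R^n_+$ for any linear subspace $L$. This connects it with {\em rescaling algorithms} for conic feasibility~\cite{Chubanov,DVZ,PS}, which alternate a simple first-order procedure with a change of scale and depend only logarithmically on a condition measure. It is natural to ask whether rescaling can do the same for the Douglas-Rachford algorithm, and whether it can do so for general convex problems.

We answer both questions affirmatively. Our main result (Theorem~\ref{thm.main}) concerns an arbitrary $f$ and a separable $g$. Algorithm~\ref{algo} works in phases. A phase consists of $T$ Douglas-Rachford iterations in a fixed diagonal metric, in which the proximal mapping of $g$ is replaced by the average of its values at two nearby points. The differences between these values measure how much room each primal and each dual coordinate has. The ratio of dual room to primal room defines the next metric. For every $T$ between an absolute constant and $n$, relative accuracy $\epsilon$ is reached after
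\[
O\big(\sqrt{n/T}\,\log(n/\epsilon)\big)\ \text{ rescalings}\qquad\text{and}\qquad O\big(\sqrt{nT}\,\log(n/\epsilon)\big)\ \text{ iterations},
\]
with absolute constants. No error bound, smoothness, strong convexity, or Slater point is needed. Theorem~\ref{thm.block} treats functions $g$ that split into blocks of size $d$. The bound is again $O(\sqrt n\log(n/\epsilon))$ for fixed $d$, and the case $d=n$ covers all pairs $f,g$.

Choosing the metric is a long-standing concern in the use of this algorithm and of ADMM. Giselsson and Boyd~\cite{GB} optimize a fixed metric for strongly convex and smooth problems. Adaptive rules are studied in~\cite{HYW,OSQP,ATM,Penalty}. Restarts improve the dependence on the error bound constant in linear programming~\cite{AHLL}, and the first-order method of~\cite{CHTV} replaces that constant with a condition measure of the constraint matrix. The ADMM-based interior-point method of~\cite{LMYZ} has a bound that is polynomial in $1/\epsilon$. To our knowledge, no earlier variant of the Douglas-Rachford algorithm or of ADMM is known to have a linear rate that depends only on the dimension.

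Such rates are known for other methods. Cutting-plane methods use $O(n\log(n/\epsilon))$ oracle calls~\cite{Vaidya}. Interior-point methods reach the factor $\sqrt n$ for separable problems, given self-concordant barriers for the epigraphs and the derivatives of these barriers~\cite{NN,LSZ}. Proximal path-following~\cite{TKC} allows in addition an arbitrary convex term $f$. We do not improve the exponent of these methods. What we show is that it can be attained with a constant number of proximal evaluations per iteration and no other information on $f$ and $g$, and that the metric can be frozen for up to $n$ iterations. For linear programs, rank-one updates give a comparable trade-off~\cite{Karmarkar}, but they rely on the proximal step being a linear solve.

For the maximum support problem, the rescaling algorithms of Dadush, V\'egh, and Zambelli~\cite{DVZ} take $O((m^3n+mn^2)\mathcal L)$ and $O(m^2n^2\mathcal L)$ operations for the kernel and the image of an $m\times n$ integer matrix of encoding length $\mathcal L$. The algorithm of Pe\~na and Soheili~\cite{PS} solves both problems for a real subspace. It rescales one coordinate at a time, and its bound on the number of rescalings is a sum over all coordinates. Theorem~\ref{thm.support} needs only $O(\log(n/\sigma))$ rescalings and $O(n^3\log(n/\sigma))$ operations. Alternatively, it needs only $O(\sqrt n\log(n/\sigma))$ projections, as do interior-point methods (see~\cite{Ye} for their identification of the supports).

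Several ingredients are borrowed. The average of two proximal mappings corresponds to the proximal average of~\cite{BGLW}. Our metric is modeled on primal-dual scaling~\cite{NT}, and our starting point on infeasible interior-point methods~\cite{KMM}. The use of a logarithmic potential goes back to~\cite{Karmarkar}, and the idea of correcting only the products that are too small appears in~\cite{AZ}. The new ingredient is a {\em robust duality gap}, defined in~\eqref{eq.G}. It takes the place of the barrier, and its decrease over a phase follows from a telescoping identity for the Douglas-Rachford iteration.

Section~\ref{sec.prelim} contains notation and two lemmas. Section~\ref{sec.main} presents the algorithm and its analysis. Section~\ref{sec.support} treats the maximum support problem, Section~\ref{sec.admm} treats ADMM, and Section~\ref{sec.final} lists some open questions.

\section{Preliminaries.}\label{sec.prelim}

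Let $\Gamma_0$ denote the class of closed proper convex functions. Products, quotients, absolute values, and inequalities of vectors are componentwise, and $t_+:=\max\{t,0\}$. We call $g$ {\em separable} if $g(x)=\sum_{i=1}^n g_i(x_i)$ with $g_i\in\Gamma_0(\R)$. For a positive definite matrix $D$, let $\|x\|_D^2:=\ip{x}{Dx}$ and
\[
\prox^D_f(w):=\argmin_x\left\{f(x)+\tfrac12\|x-w\|_D^2\right\}.
\]
Thus $x=\prox_f^D(w)$ if and only if $D(w-x)\in\partial f(x)$. If $g$ is separable and $D$ is diagonal, then $\prox^D_g$ acts on each coordinate by a nondecreasing nonexpansive function. We use the Fenchel-Young inequality $f(x)+f^*(u)\ge\ip xu$, in which equality holds exactly when $u\in\partial f(x)$.

Our standing assumption is that, for a known $R>0$, there are $\bar x,\bar u$ with
\begin{equation}\label{eq.assume}
\bar u\in\partial f(\bar x),\qquad-\bar u\in\partial g(\bar x),\qquad\|\bar x\|_\infty\le R,\qquad\|\bar u\|_\infty\le R.
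\end{equation}
Apart from the knowledge of $R$, this says that the Douglas-Rachford mapping has a fixed point~\cite[Prop.~1]{PVZ}. The two optimal values in~\eqref{eq.pair} are then $\opt:=f(\bar x)+g(\bar x)$ and $-\opt$. We call $(\hat x,\hat u)$ an {\em $\epsilon$-solution} if there are $y,v$ with
\begin{equation}\label{eq.eps}
\begin{aligned}
\|\hat x-y\|_\infty&\le\epsilon R,&\qquad |f(\hat x)+g(y)-\opt|&\le\epsilon R^2,\\
\|\hat u-v\|_\infty&\le\epsilon R,& |f^*(\hat u)+g_*(v)+\opt|&\le\epsilon R^2.
\end{aligned}
\end{equation}
Our bounds are logarithmic in $1/\epsilon$, so a very crude $R$ is adequate.

The Douglas-Rachford iteration in the metric $D$ is
\begin{equation}\label{eq.DR}
x_k=\prox_f^D(w_{k-1}),\qquad z_k=2x_k-w_{k-1},\qquad w_k=w_{k-1}+y_k-x_k,
\end{equation}
with $y_k=\prox^D_g(z_k)$. Its dual iterates are
\begin{equation}\label{eq.dualit}
u_k:=D(w_{k-1}-x_k)\in\partial f(x_k),\qquad v_k:=D(y_k-z_k).
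\end{equation}
We write $\avg$ for the average over $k=1,\dots,T$. The following lemma holds however $y_k$ is chosen.

\begin{lemma}\label{lem.tel}
Suppose~\eqref{eq.DR} and~\eqref{eq.dualit} hold for $k=1,\dots,T$, and let $e:=(w_0-w_T)/T$. Then $\avg(x_k-y_k)=e$, $\avg(u_k-v_k)=De$, and
\[
\avg\big(\ip{x_k}{u_k}-\ip{y_k}{v_k}\big)\le\ip{e}{Dw_0}-\tfrac T2\|e\|_D^2 .
\]
\end{lemma}
\begin{proof}
Let $r_k:=x_k-y_k=w_{k-1}-w_k$. Then $u_k-v_k=Dr_k$, which gives the two identities. Since $u_k+Dy_k=Dw_k$,
\[
\ip{x_k}{u_k}-\ip{y_k}{v_k}=\ip{r_k}{u_k}+\ip{y_k}{Dr_k}=\ip{r_k}{Dw_k}.
\]
Moreover,
\[
2\ip{r_k}{D(w_k-w_0)}=\|w_{k-1}-w_0\|_D^2-\|w_k-w_0\|_D^2-\|r_k\|_D^2 .
\]
The sum of the right-hand sides is at most $-\|w_T-w_0\|_D^2=-T^2\|e\|_D^2$. Divide by $2T$.
\end{proof}

The second lemma shows that two points of the graph of $\partial g$ control $g$ and $g_*$ on whole segments.

\begin{lemma}\label{lem.chord}
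Let $g\in\Gamma_0$, and suppose $-v+b\in\partial g(y+a)$ and $-v-b\in\partial g(y-a)$. Then $\ip ab\ge0$, and for all $s,\tilde s\in[-1,1]$,
\[
g(y+sa)+s\ip va+g_*(v+\tilde sb)+\tilde s\ip yb\le3\ip ab-\ip yv .
\]
\end{lemma}
\begin{proof}
Monotonicity of $\partial g$ gives $\ip ab\ge0$. The convex functions
\[
\psi_1(s):=g(y+sa)+s\ip va,\qquad\psi_2(s):=g_*(v+sb)+s\ip yb
\]
both have the subgradients $\pm\ip ab$ at $s=\pm1$. So they are $\ip ab$-Lipschitz on $[-1,1]$, and on this interval $\psi_i(s)\le\frac12(\psi_i(1)+\psi_i(-1))+\ip ab$. The Fenchel-Young equality at $y\pm a$ gives
\[
\tfrac12\sum_{i=1}^2\big(\psi_i(1)+\psi_i(-1)\big)=\tfrac12\ip{y+a}{-v+b}+\tfrac12\ip{y-a}{-v-b}=\ip ab-\ip yv.\qedhere
\]
\end{proof}

\section{Linear convergence of the rescaled algorithm.}\label{sec.main}

Let $g$ be separable. The state of Algorithm~\ref{algo} consists of a primal-dual pair $(x,u)$, positive vectors $\alpha,\beta$ that record the primal and dual room, a pair $(p,q)$ from which the next phase starts, and two scalars. The scalar $\mu$ is a target for the products $\alpha_i\beta_i$, and $\nu$ is the weight that the initial state still carries. A prime marks the state after a phase.

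\begin{algorithm}[ht]
\caption{Rescaled Douglas-Rachford}\label{algo}
\begin{algorithmic}[1]
\State Pick integers $T\ge100$ and $N\ge1$ with $TN^2\ge n$.
\State Set $x=u=p=q=0$, \ $\alpha=\beta=(R,\dots,R)$, \ $\mu=R^2$, \ $\nu=1$.
\For{each phase}
\State {\em Rescale.} Put $D:=\Diag(\beta/\alpha)$, \ $\rho:=\alpha\beta/\mu$, \ $\rho_*:=\min\{1,\rho_1,\dots,\rho_n\}$, and
\begin{equation}\label{eq.omega}
\omega_i:=3+N(1-\rho_i)_+/\rho_i\ \text{ if }\rho_i<2,\qquad\omega_i:=0\ \text{ otherwise.}
\end{equation}
\State {\em Iterate.} From $w_0:=p+D^{-1}q$, perform~\eqref{eq.DR} and~\eqref{eq.dualit} for $k=1,\dots,T$ with
\[
y_k^\pm:=\prox_g^D(z_k\pm\omega\alpha),\quad y_k:=\tfrac12(y_k^++y_k^-),\quad a_k:=\tfrac12(y_k^+-y_k^-),\quad b_k:=D(\omega\alpha-a_k).
\]
\State {\em Average.} Put $e:=(w_0-w_T)/T$, \ $\eta:=|e|/\alpha$, \ $\kappa:=\frac18\min\{\rho_*/N,\,1/\|\eta\|_\infty\}$, and
\begin{align*}
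(1+\kappa)x'&:=x+\kappa\avg x_k,&(1+\kappa)u'&:=u+\kappa\avg u_k,\\
(1+\kappa)\alpha'&:=(1-\kappa\eta)\alpha+\kappa\avg a_k,&(1+\kappa)\beta'&:=(1-\kappa\eta)\beta+\kappa\avg b_k,\\
(1+\kappa)\alpha'q'&:=(1-\kappa\eta)\alpha q+\kappa\avg(a_kv_k),&(1+\kappa)\beta'p'&:=(1-\kappa\eta)\beta p+\kappa\avg(b_ky_k),\\
(1+\kappa/2)\mu'&:=\mu,&(1+\kappa)\nu'&:=\nu.
\end{align*}
\EndFor
\State Output $\hat x:=x/(1-\nu)$ and $\hat u:=u/(1-\nu)$.
\end{algorithmic}
\end{algorithm}

Here $1/0:=\infty$. The mapping $z_k\mapsto y_k$ is the proximal mapping of the proximal average of two tilted copies of $g$~\cite{BGLW}. So each phase is an ordinary Douglas-Rachford run on $f$ and a smoothed version of $g$. The output is a convex combination of the iterates $(x_k,u_k)$ of all phases.

\begin{theorem}[Condition-free linear convergence]\label{thm.main}
There is an absolute constant $C$ with the following property. Let $f,g\in\Gamma_0(\R^n)$ satisfy~\eqref{eq.assume}, let $g$ be separable, and let $0<\epsilon\le1$. Then the output of Algorithm~\ref{algo} after any number $t\ge CN\log(TN^2/\epsilon)$ of phases is an $\epsilon$-solution.

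In particular, if $100\le T\le\max\{n,100\}$ and $N=\lceil\sqrt{n/T}\rceil$, then the algorithm finds an $\epsilon$-solution with $O(\sqrt{n/T}\log(2n/\epsilon))$ rescalings and $O(\sqrt{nT}\log(2n/\epsilon))$ evaluations of $\prox_f^D$ and $\prox_g^D$.
\end{theorem}

The idea of the proof is as follows. The averages of $x_k$ and $y_k$ over a phase differ by $e$. The algorithm absorbs this mismatch by giving up the fraction $\kappa\eta_i$ of the room in coordinate $i$, and the perturbation $\omega$ replenishes the room where it has become scarce. By Lemma~\ref{lem.tel}, a mismatch also lowers the gap, by an amount proportional to $T\|e\|_D^2$. For $T\ge100$ this gain pays for the replenishment. Since the gain is quadratic in $e$, a phase either takes a step $\kappa$ of order $\sqrt{T/n}$ or makes comparable progress in a potential function.

\subsection{The robust duality gap.}\label{sec.gap}

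For $\varphi\in\Gamma_0$, $\nu\in(0,1]$, and $r\ge0$, define the convex function
\[
\varphi_{\nu,r}(x):=\inf\big\{(1-\nu)\varphi(y):\ y\in\dom\varphi,\ \|x-(1-\nu)y\|_\infty\le\nu r\big\}.
\]
For $\nu=1$ it is the indicator function of a box. For $\nu<1$ the infimum is attained whenever it is finite. If $\nu'=\nu/(1+\kappa)$, then for any $x$ and any points $y_k$,
\begin{equation}\label{eq.mix}
(1+\kappa)\,\varphi_{\nu',r}\Big(\frac{x+\kappa\avg y_k}{1+\kappa}\Big)\le\varphi_{\nu,r}(x)+\kappa\avg\varphi(y_k).
\end{equation}
Indeed, if $y$ is feasible in the definition of $\varphi_{\nu,r}(x)$, then $((1-\nu)y+\kappa\avg y_k)/(1-\nu+\kappa)$ is feasible on the left, and~\eqref{eq.mix} follows from the convexity of $\varphi$.

The {\em robust duality gap} of a state is
\begin{equation}\label{eq.G}
G:=f_{\nu,0}(x)+(f^*)_{\nu,0}(u)+G_P+G_D,
\end{equation}
where
\[
G_P:=\sup_{|h|\le\alpha}\big\{g_{\nu,R}(x+h)+\ip qh\big\},\qquad G_D:=\sup_{|h|\le\beta}\big\{(g_*)_{\nu,R}(u+h)+\ip ph\big\}.
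\]
The initial state has $G=0$. The algorithm never computes $G$. The updates of $\mu$ and $\nu$ show that every state satisfies
\begin{equation}\label{eq.numu}
\nu R^2\le\mu.
\end{equation}

\begin{lemma}\label{lem.phase}
Each phase keeps $\alpha,\beta$ positive and satisfies
\begin{align}
(1+\kappa)G'&\le G+\kappa\mu\sum_i\rho_i\Big(\tfrac34\omega_i^2-\tfrac T2\eta_i^2\Big),\label{eq.gapstep}\\
(1+\kappa)^2\mu'\rho_i'&\ge\mu\rho_i(1-\kappa\eta_i)^2(1+\kappa\omega_i)\qquad\text{for all }i.\label{eq.roomstep}
\end{align}
\end{lemma}
\begin{proof}
Each coordinate of $\prox_g^D$ is nondecreasing and nonexpansive, so $0\le a_k\le\omega\alpha$. Hence
\begin{equation}\label{eq.ab}
a_k\ge0,\qquad b_k\ge0,\qquad a_k/\alpha+b_k/\beta=\omega,\qquad a_kb_k\le\alpha\beta\omega^2/4 .
\end{equation}
Let $\theta:=1-\kappa\eta$, whose entries lie in $[7/8,1]$. Then $\alpha',\beta'>0$ and
\[
(1+\kappa)^2\frac{\alpha'\beta'}{\alpha\beta}=\Big(\theta+\kappa\frac{\avg a_k}{\alpha}\Big)\Big(\theta+\kappa\frac{\avg b_k}{\beta}\Big)\ge\theta^2+\kappa\theta\omega\ge\theta^2(1+\kappa\omega).
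\]
This is~\eqref{eq.roomstep}.

For~\eqref{eq.gapstep}, fix $s\in[-1,1]^n$ and put $h:=\kappa e+\theta\alpha s$. Since $|e|=\eta\alpha$, we have $|h|\le\alpha$. Lemma~\ref{lem.tel} gives $\avg x_k=e+\avg y_k$, so
\begin{align*}
(1+\kappa)(x'+\alpha's)&=(x+h)+\kappa\avg(y_k+a_ks),\\
(1+\kappa)\ip{q'}{\alpha's}&=\ip qh-\kappa\ip qe+\kappa\avg\ip{v_k}{a_ks}.
\end{align*}
By~\eqref{eq.mix} and the definition of $G_P$,
\[
(1+\kappa)\big[g_{\nu',R}(x'+\alpha's)+\ip{q'}{\alpha's}\big]\le G_P-\kappa\ip qe+\kappa\avg\big[g(y_k+a_ks)+\ip{v_k}{a_ks}\big].
\]
We also have $\avg u_k=De+\avg v_k$ and $|De|=\eta\beta$. So the same argument gives, for $\tilde s\in[-1,1]^n$,
\[
(1+\kappa)\big[(g_*)_{\nu',R}(u'+\beta'\tilde s)+\ip{p'}{\beta'\tilde s}\big]\le G_D-\kappa\ip p{De}+\kappa\avg\big[g_*(v_k+b_k\tilde s)+\ip{y_k}{b_k\tilde s}\big].
\]
Since $f(x_k)+f^*(u_k)=\ip{x_k}{u_k}$, inequality~\eqref{eq.mix} also gives
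\[
(1+\kappa)\big[f_{\nu',0}(x')+(f^*)_{\nu',0}(u')\big]\le f_{\nu,0}(x)+(f^*)_{\nu,0}(u)+\kappa\avg\ip{x_k}{u_k}.
\]
Now $y_k^\pm=y_k\pm a_k$ and $-v_k\pm b_k=D(z_k\pm\omega\alpha-y_k^\pm)\in\partial g(y_k^\pm)$, so Lemma~\ref{lem.chord} applies to each $g_i$. Add the last three displays, note that $\ip qe+\ip p{De}=\ip e{Dw_0}$, and take the supremum over $s,\tilde s$. This gives
\[
(1+\kappa)G'\le G+\kappa\Big(\avg\big[\ip{x_k}{u_k}-\ip{y_k}{v_k}+3\ip{a_k}{b_k}\big]-\ip e{Dw_0}\Big).
\]
Inequality~\eqref{eq.gapstep} follows from Lemma~\ref{lem.tel}, from~\eqref{eq.ab}, and from $\|e\|_D^2=\sum_i\alpha_i\beta_i\eta_i^2$.
\end{proof}

In particular $G<\infty$ for every state. The next lemma is the only place where~\eqref{eq.assume} is used.

\begin{lemma}\label{lem.extract}
Every state satisfies $G\ge-2n\mu$. If $\nu<1$, there are $y,v$ such that $\|\hat x-y\|_\infty$ and $\|\hat u-v\|_\infty$ are at most $\nu R/(1-\nu)$, and such that the errors
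\[
E_P:=f(\hat x)+g(y)-\opt,\qquad E_D:=f^*(\hat u)+g_*(v)+\opt
\]
satisfy $(1-\nu)(E_P+E_D)\le G$ and $(1-\nu)\min\{E_P,E_D\}\ge-n\mu$.
\end{lemma}
\begin{proof}
The initial state has $G=0$, so assume $\nu<1$. Take $h=0$ in $G_P$ and $G_D$, and let $y$ and $v$ attain the infima that define $g_{\nu,R}(x)$ and $(g_*)_{\nu,R}(u)$. This gives the two distance bounds and $(1-\nu)(E_P+E_D)\le G$. The subgradient inequalities for~\eqref{eq.assume} give $E_P\ge\ip{\bar u}{\hat x-y}$ and $E_D\ge\ip{\bar x}{\hat u-v}$. So both $(1-\nu)E_P$ and $(1-\nu)E_D$ are at least $-n\nu R^2$, which is at least $-n\mu$ by~\eqref{eq.numu}. Adding these bounds gives $G\ge-2n\mu$.
\end{proof}

\subsection{A potential function.}\label{sec.potential}

What remains is a statement about real numbers. We give it with two extra parameters $J$ and $\ell$ for use in Section~\ref{sec.block}. For Algorithm~\ref{algo} they are $J=n$ and $\ell=1$.

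\begin{lemma}\label{lem.potential}
Let $T\ge100$, $N\ge1$, $\ell\ge1$, and $P:=TN^2\ge J$. Consider a sequence of triples $(G,\mu,\rho)\in\R\times\R_{++}\times\R^J_{++}$ that starts at $(0,\mu_0,(1,\dots,1))$ and satisfies $G\ge-2J\mu$ throughout. Let $\rho_*:=\min\{1,\rho_1,\dots,\rho_J\}$. Suppose that each step satisfies~\eqref{eq.gapstep} and~\eqref{eq.roomstep} for some $\eta\in\R^J_+$, where $\omega$ is given by~\eqref{eq.omega} and
\[
\kappa=\frac1{8\ell}\min\Big\{\frac{\rho_*}N,\frac1{\|\eta\|_\infty}\Big\},\qquad\mu'=\frac{\mu}{1+\kappa/2}.
\]
Then:
\begin{enumerate}[label=(\roman*)]
\item every triple satisfies $G\le377P\mu$;
\item after $t$ steps, $\mu\le2\mu_0\exp\big(-t/(2\cdot10^5\,\ell N)\big)$;
\item among any $2\cdot10^6\,\ell N$ consecutive triples, at least one has $\rho_*\ge c_*:=1/16000$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\phi(r):=r-1-\log r$ for $0<r\le1$ and $\phi(r):=0$ for $r\ge1$. Define
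\[
\Gamma:=\frac G\mu+2J\ge0,\qquad\Phi:=\Gamma+\frac{TN}8\sum_i\phi(\rho_i).
\]
Initially $\Phi=2J\le2P$. For a given step put
\[
\xi_i:=\frac{N(1-\rho_i)_+}{\rho_i},\qquad X_i:=\rho_i\xi_i^2,\qquad Y_i:=\rho_i\eta_i^2,\qquad Q:=T\sum_i(X_i+Y_i).
\]
The choice of $\kappa$ ensures that
\begin{equation}\label{eq.small}
\kappa\le\tfrac18,\qquad\kappa\eta_i\le\tfrac18,\qquad\kappa N\le\tfrac18\rho_i,\qquad\kappa\omega_i\le\tfrac1{2\ell}\le\tfrac12 .
\end{equation}

{\em Step 1: the gap.} The number $\lambda:=(1+\kappa/2)/(1+\kappa)$ satisfies $\frac{15}{16}\le1-\frac\kappa2\le\lambda\le1-\frac\kappa3$. Also $\rho_i\omega_i^2\le36+2X_i$, because either $\omega_i=0$, or $\omega_i=3+\xi_i$ and $\rho_i<2$. Dividing~\eqref{eq.gapstep} by $(1+\kappa)\mu'$ gives
\begin{equation}\label{eq.Gamma}
\begin{aligned}
\Gamma'&\le\lambda\Gamma+2J(1-\lambda)+\lambda\kappa\sum_i\Big(27+\tfrac32X_i-\tfrac T2Y_i\Big)\\
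&\le\Big(1-\frac\kappa3\Big)\Gamma+28\kappa J+\kappa\sum_i\Big(\tfrac32X_i-\tfrac{15}{32}TY_i\Big).
\end{aligned}
\end{equation}

{\em Step 2: the room.} We claim that for each $i$
\begin{equation}\label{eq.phi}
\frac{TN}8\big(\phi(\rho_i')-\phi(\rho_i)\big)\le\kappa T\Big(-\frac{X_i}{40}+\frac{3Y_i}8\Big).
\end{equation}
If $\rho_i\ge2$, then~\eqref{eq.roomstep} and~\eqref{eq.small} give $\rho_i'\ge2(7/9)^2>1$. The left side of~\eqref{eq.phi} and $X_i$ both vanish, so the claim holds.

Suppose $\rho_i<2$. We use $\log(1-r)\ge-\frac98r$ on $[0,\frac18]$ and $\log(1+r)\ge\frac34r$ on $[0,\frac12]$. By~\eqref{eq.roomstep} and $\mu'\le\mu$,
\[
\log\rho_i'-\log\rho_i\ge\kappa\Big(-\tfrac94\eta_i+\tfrac34(3+\xi_i)-2\Big)\ge\Delta:=\tfrac34\kappa(\xi_i-3\eta_i).
\]
The function $s\mapsto\phi(e^s)$ is nonincreasing, and its derivative $-(1-e^s)_+$ is $1$-Lipschitz. Hence
\[
\phi(\rho_i')-\phi(\rho_i)\le-(1-\rho_i)_+\Delta+\tfrac12\Delta^2\le-\frac{\rho_i\xi_i}N\Delta+\tfrac9{32}\kappa^2(\xi_i^2+9\eta_i^2).
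\]
Multiply by $N$, and use $\kappa N\le\rho_i/8$ and $\frac94\sqrt{X_iY_i}\le\frac12X_i+\frac{81}{32}Y_i$. We get
\[
N\big(\phi(\rho_i')-\phi(\rho_i)\big)\le\kappa\Big(-\tfrac34X_i+\tfrac94\sqrt{X_iY_i}+\tfrac9{256}(X_i+9Y_i)\Big)\le\kappa\Big(-\frac{X_i}5+3Y_i\Big),
\]
which is~\eqref{eq.phi}.

{\em Step 3: the potential.} Since $T\ge100$, we have $\frac32-\frac T{40}\le-\frac T{100}$. Also $\frac38-\frac{15}{32}\le-\frac1{100}$. So~\eqref{eq.Gamma} and~\eqref{eq.phi} give
\[
\Phi'\le\Phi-\kappa\Big(\frac\Gamma3+\frac Q{100}-28P\Big).
\]
The inequality $\phi(r)\le(1-r)_+^2/(2r)$ shows that $\Phi\le\Gamma+Q/16$, and so $\Gamma/3+Q/200\ge\Phi/13$. With $S:=P+Q$ we obtain
\begin{equation}\label{eq.drift}
\Phi'\le\Phi-\kappa\Big(\frac\Phi{13}+\frac S{200}-29P\Big).
\end{equation}
By induction $\Phi\le13\cdot29P=377P$, which proves (i).

{\em Step 4: the step size.} Since $1+(1-r)^2/r\ge3/(4r)$ for $r>0$,
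\begin{equation}\label{eq.S}
S\ge\frac{3P}{4\rho_*}+T\rho_*\|\eta\|_\infty^2\ge\sqrt3\,\frac PN\|\eta\|_\infty .
\end{equation}
Whichever term attains the minimum in the definition of $\kappa$, it follows that
\[
\kappa S\ge\frac{3P}{32\ell N}\ge\frac P{11\ell N}.
\]
Let $\Sigma$ be the sum of the values of $\kappa$ in the first $t$ steps. Summing~\eqref{eq.drift} and using $\Phi\ge0$ gives
\[
0\le2P-\frac{tP}{2200\,\ell N}+29P\Sigma,\qquad\text{that is,}\qquad\Sigma\ge\frac t{63800\,\ell N}-\frac2{29}.
\]
Since $\log(1+\kappa/2)\ge\kappa/3$, we have $\mu\le\mu_0e^{-\Sigma/3}$, and (ii) follows.

Finally, if $\rho_*<c_*$ then~\eqref{eq.S} gives $S\ge12000P$. Then~\eqref{eq.drift} shows that $\Phi$ drops by at least $\kappa S/400\ge P/(4400\,\ell N)$. As $0\le\Phi\le377P$, this happens at most $377\cdot4400\,\ell N<2\cdot10^6\,\ell N$ times in a row. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
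By Lemmas~\ref{lem.phase} and~\ref{lem.extract}, Lemma~\ref{lem.potential} applies with $J=n$, $\ell=1$, and $\mu_0=R^2$. For a suitable absolute $C$ and $t\ge CN\log(P/\epsilon)$, part (ii) gives $\mu\le\epsilon R^2/(800P)$. By~\eqref{eq.numu}, $\nu\le\epsilon/2\le1/2$. The points $y,v$ of Lemma~\ref{lem.extract} therefore satisfy the distance bounds in~\eqref{eq.eps}. By part (i), they also satisfy
\[
E_P+E_D\le754P\mu,\qquad\min\{E_P,E_D\}\ge-2P\mu .
\]
Hence $|E_P|,|E_D|\le756P\mu\le\epsilon R^2$. The last statement of the theorem follows because $N=O(\sqrt{n/T})$ and $TN^2=O(n)$ for those parameters.
\end{proof}

\subsection{Block-separable and general functions.}\label{sec.block}

Now let $n=Jd$ and $g(x)=\sum_{j=1}^Jg_j(x^{(j)})$, where the blocks $x^{(j)}$ lie in $\R^d$ and $g_j\in\Gamma_0(\R^d)$. Products of three-dimensional second-order, exponential, or power cones are examples with $d=3$. Every $g\in\Gamma_0(\R^n)$ is an example with $J=1$. In this subsection $\|x\|_\infty$ stands for $\max_j\|x^{(j)}\|$, including in~\eqref{eq.assume}, in~\eqref{eq.eps}, and in the definition of $\varphi_{\nu,r}$.

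\begin{theorem}\label{thm.block}
Suppose $g$ is as above and~\eqref{eq.assume} holds. For $0<\epsilon\le1$, the block version of Algorithm~\ref{algo} described below, with $T=100$ and $N=\lceil\sqrt{J/100}\rceil$, finds an $\epsilon$-solution in $O(d\sqrt J\log(2n/\epsilon))$ phases. Each phase consists of $400d^2$ iterations in one block-diagonal metric $D$. Each iteration evaluates $\prox^D_f$ once and $\prox_g^D$ at $2d$ points.
\end{theorem}

We replace $\alpha,\beta$ with block-diagonal matrices $A,B$ whose blocks $A_j,B_j$ are invertible and initially equal $R\cdot I$. The suprema in $G_P$ and $G_D$ now range over $h=As$ and $h=Bs$ with $\|s\|_\infty\le1$. They do not change if $A_j$ or $B_j$ is multiplied on the right by an orthogonal matrix. So at the start of a phase we use a singular value decomposition to arrange that $B_j^{\rm T}A_j=V_j^2$ with $V_j$ positive and diagonal.

Put $E_j:=A_jV_j^{-1}$, and let $D$ have the blocks $(E_jE_j^{\rm T})^{-1}$. We describe the phase in the coordinates $E_j^{-1}x^{(j)}$ for primal vectors and $E_j^{\rm T}u^{(j)}$ for dual vectors. This change preserves the pairing between primal and dual vectors and the products $B_j^{\rm T}A_j$. In these coordinates $D=I$ and $A_j=B_j=V_j$.

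Let $\tau_j$ be the smallest diagonal entry of $V_j$. Put $\rho_j:=\tau_j^2/\mu$, define $\omega_j$ by~\eqref{eq.omega}, and put $\delta_j:=2d\omega_j\tau_j$. For $l=1,\dots,d$, let $c^l$ be the vector whose $j$th block is $\delta_j$ times the $l$th unit vector. Starting from $w_0=p+q$, perform $4d^2T$ iterations of~\eqref{eq.DR} with $y_k:=\frac1d\sum_ly_k^l$, where
\[
y_k^l\pm a_k^l:=\prox^I_g(z_k\pm c^l),\qquad b_k^l:=c^l-a_k^l,\qquad v_k^l:=y_k^l-z_k .
\]
Let $\avg$ denote the average over these iterations. Put $e:=\avg(x_k-y_k)$ and $\eta_j:=\|e^{(j)}\|/\tau_j$. Define $\kappa$ as in Lemma~\ref{lem.potential} with $\ell=3d$, and update $x,u,\mu,\nu$ as before.

Let $\bar A_j$ be the matrix whose $l$th column is $\frac1d\avg(a_k^l)^{(j)}$. Let $\bar q_j\in\R^d$ be the vector whose $l$th entry is $\frac1d\avg\langle(a_k^l)^{(j)},(v_k^l)^{(j)}\rangle$. With $\theta_j:=1-\kappa\eta_j$, set
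\[
(1+\kappa)A_j':=\theta_jA_j+\kappa\bar A_j,\qquad(1+\kappa)(A_j')^{\rm T}(q')^{(j)}:=\theta_jA_j^{\rm T}q^{(j)}+\kappa\bar q_j .
\]
Define $\bar B_j$, $B_j'$, and $p'$ in the same way, with $(B,p,b_k^l,y_k^l)$ in place of $(A,q,a_k^l,v_k^l)$.

\begin{proof}[Proof of Theorem~\ref{thm.block}]
We check the hypotheses of Lemma~\ref{lem.potential} for the triples $(G/(4d^2),\mu,\rho)$.

Consider the $j$th blocks $a,b$ of $a_k^l,b_k^l$. Lemma~\ref{lem.chord} applies to $g_j$, so $\ip ab\ge0$. Since $\|a+b\|=\delta_j$, we get $\|a\|,\|b\|\le\delta_j$ and $\ip ab\le\delta_j^2/4$. Hence $\bar A_j$ and $\bar B_j$ have operator norm at most $\delta_j/\sqrt d$. Also $\bar A_j+\bar B_j=(\delta_j/d)I$. For a unit vector $s\in\R^d$ we thus have
\begin{align*}
(1+\kappa)^2\ip{B_j's}{A_j's}&=\theta_j^2\|V_js\|^2+\kappa\theta_j\frac{\delta_j}d\ip s{V_js}+\kappa^2\ip{\bar B_js}{\bar A_js}\\
&\ge\tau_j^2\big(\theta_j^2+2\kappa\omega_j\theta_j-4d\kappa^2\omega_j^2\big)\ge\tau_j^2\theta_j^2(1+\kappa\omega_j).
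\end{align*}
The last step holds because $4d\kappa\omega_j\le\frac23$ by~\eqref{eq.small}, while $2\theta_j-\theta_j^2\ge\frac{63}{64}$. So $A_j'$ and $B_j'$ are invertible, and the smallest singular value $\mu'\rho_j'$ of $(B_j')^{\rm T}A_j'$ satisfies~\eqref{eq.roomstep}.

For~\eqref{eq.gapstep} we follow the proof of Lemma~\ref{lem.phase}. Let $\|s\|_\infty\le1$. The vector $h$ with blocks $\kappa e^{(j)}+\theta_jV_js^{(j)}$ is admissible in $G_P$, because $\|V_j^{-1}e^{(j)}\|\le\eta_j$. The vector $\avg y_k^{(j)}+\bar A_js^{(j)}$ is the average over $k$ and $l$ of the points $(y_k^l)^{(j)}+s^{(j)}_l(a_k^l)^{(j)}$, where $|s_l^{(j)}|\le1$. Likewise, $\langle\bar q_j,s^{(j)}\rangle$ is the average of the numbers $s_l^{(j)}\langle(a_k^l)^{(j)},(v_k^l)^{(j)}\rangle$. The same statements hold on the dual side. So~\eqref{eq.mix} and Lemma~\ref{lem.chord}, applied to each $g_j$, give
\[
(1+\kappa)G'\le G+\kappa\Big(\avg\Big[\ip{x_k}{u_k}-\frac1d\sum_l\ip{y_k^l}{v_k^l}\Big]+\frac34\sum_j\delta_j^2-\ip e{w_0}\Big).
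\]
The function $y\mapsto\ip y{y-z_k}$ is convex, so $\frac1d\sum_l\ip{y_k^l}{v_k^l}\ge\ip{y_k}{v_k}$. Lemma~\ref{lem.tel}, for a run of length $4d^2T$, now yields
\[
(1+\kappa)G'\le G+4d^2\kappa\sum_j\tau_j^2\Big(\tfrac34\omega_j^2-\tfrac T2\eta_j^2\Big).
\]
This is~\eqref{eq.gapstep} for $G/(4d^2)$.

Lemma~\ref{lem.extract} holds with $J$ in place of $n$, since $|\ip ux|\le J\|u\|_\infty\|x\|_\infty$ in the original coordinates. So Lemma~\ref{lem.potential} applies. It gives $G=O(d^2J\mu)$, and $\mu/R^2$ decreases like $\exp(-\Omega(t/(d\sqrt J)))$. We conclude as in the proof of Theorem~\ref{thm.main}.
\end{proof}

\section{Maximum support for a linear subspace and $\R^n_+$.}\label{sec.support}

Let $L\subseteq\R^n$ be a linear subspace. Let $\supp(L)$ be the set of indices $i$ such that $x_i>0$ for some $x\in L\cap\R^n_+$. By the Goldman-Tucker theorem~\cite{GT}, the sets $\supp(L)$ and $\supp(L^\perp)$ partition $\{1,\dots,n\}$. Hence the condition measure
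\[
\sigma:=\min_i\ \max\big\{x_i:\ x\in(L\cup L^\perp)\cap[0,1]^n\big\}
\]
lies in $(0,1]$.

We apply Algorithm~\ref{algo} with $R=1$ to the indicator functions $f$ of $L$ and $g$ of $\R^n_+$. Then $f^*$ is the indicator function of $L^\perp$, we have $g_*=g$, and~\eqref{eq.assume} holds with $\bar x=\bar u=0$. In the coordinates in which $D=I$, the vectors $x_k$ and $u_k$ are the projections of $w_{k-1}$ onto the rescaled subspace and its orthogonal complement, and
\[
w_k=\tfrac12\big(x_k+u_k+\max\{|x_k-u_k|,\,\omega\sqrt{\alpha\beta}\}\big).
\]
For $\omega=0$ this is the iteration $w_k=\max\{x_k,u_k\}$ analyzed in~\cite{PVZ}. We first show that the metric itself reveals the two supports.

\begin{proposition}\label{prop.support}
Every state has $x\in L$ and $u\in L^\perp$. If $\rho_*\ge c_*$ and $\nu<c_*\sigma^2/n^2$, then
\[
\alpha_i>\beta_i\text{ and }x_i>0\ \text{ for }i\in\supp(L),\qquad\alpha_i<\beta_i\text{ and }u_i>0\ \text{ for }i\in\supp(L^\perp).
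\]
\end{proposition}
\begin{proof}
The gap $G$ is finite. Hence $x\in L$ and $u\in L^\perp$. Taking $h=-\alpha$ in $G_P$ and $h=-\beta$ in $G_D$ also shows that $x_j\ge\alpha_j-\nu$ and $u_j\ge\beta_j-\nu$ for all $j$.

Let $i\in\supp(L)$, and pick $\tilde x\in L\cap[0,1]^n$ with $\tilde x_i\ge\sigma$. Then $0=\ip{\tilde x}u\ge\sigma\beta_i-n\nu$, so $\beta_i\le n\nu/\sigma<c_*\sigma/n$. By~\eqref{eq.numu}, $\alpha_i\beta_i\ge c_*\mu\ge c_*\nu$, so $\alpha_i\ge c_*\sigma/n$. Therefore $\alpha_i>\beta_i$ and $x_i\ge\alpha_i-\nu>0$. The case $i\in\supp(L^\perp)$ is symmetric.
\end{proof}

\begin{theorem}\label{thm.support}
Let $100\le T\le\max\{n,100\}$. Without knowledge of $\sigma$, one can compute $x\in L\cap\R^n_+$ and $u\in L^\perp\cap\R^n_+$ with $x+u>0$ by runs of Algorithm~\ref{algo} that use in total
\[
O\big(\sqrt{n/T}\,\log(2n/\sigma)\big)\ \text{ rescalings}\qquad\text{and}\qquad O\big(\sqrt{nT}\,\log(2n/\sigma)\big)\ \text{ projections}.
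\]
The supports of $x$ and $u$ are $\supp(L)$ and $\supp(L^\perp)$. If $L$ is given by a basis and $T=\max\{n,100\}$, the computation takes $O(n^3\log(2n/\sigma))$ arithmetic operations.
\end{theorem}
\begin{proof}
Let $N=\lceil\sqrt{n/T}\rceil$. For $I\subseteq\{1,\dots,n\}$, let $\R^I$ be the space of vectors supported on $I$. For $t=2,4,8,\dots$ do the following.
\begin{enumerate}
\item Run $t$ phases on $L$. Among the last $t/2$ states, choose one with the largest $\rho_*$, and let $I:=\{i:\alpha_i>\beta_i\}$.
\item Run $t$ phases on the subspace $L\cap\R^I$ of $\R^I$, and $t$ phases on the subspace $L^\perp\cap\R^{I^c}$ of $\R^{I^c}$.
\item Stop if each of these two runs has a state whose primal vector is strictly positive. A run with an empty index set counts as successful and returns $0$.
\end{enumerate}
On stopping, we have nonnegative vectors in $L$ and $L^\perp$ with complementary supports. These supports are maximum because $\supp(L)\cap\supp(L^\perp)=\emptyset$.

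Let $t\ge C'N\log(2n/\sigma)$ for a large absolute constant $C'$. By Lemma~\ref{lem.potential}(ii),(iii) and~\eqref{eq.numu}, the state chosen in step~1 satisfies the hypotheses of Proposition~\ref{prop.support}. So $I=\supp(L)$. Each of the two subspaces in step~2 then contains a strictly positive vector and has condition measure at least $\sigma$. By the same argument and Proposition~\ref{prop.support}, both runs succeed.

The values of $t$ grow geometrically, so the total number of phases is $O(N\log(2n/\sigma))$. A phase costs $O(n^3)$ operations to form the projection onto the subspace in the metric $D$, and $O(n^2)$ operations per iteration.
\end{proof}

\section{Linearly constrained case.}\label{sec.admm}

Let $f\in\Gamma_0(\R^m)$, let $g\in\Gamma_0(\R^n)$ be separable, and let $M\in\R^{n\times m}$. Consider the pair
\begin{equation}\label{eq.admm}
\min_{x,y}\{f(x)+g(y):\ Mx=y\}\qquad\text{and}\qquad\min_u\{f^*(M^{\rm T}u)+g_*(u)\}.
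\end{equation}
In Algorithm~\ref{algo}, replace the computation of $x_k$ with
\begin{equation}\label{eq.xstep}
x_k\in\argmin_x\left\{f(x)+\tfrac12\|Mx-w_{k-1}\|_D^2\right\},
\end{equation}
and use $Mx_k$ in place of $x_k$ in the formulas for $z_k$, $w_k$, and $u_k$. By the equivalence described in~\cite[Sec.~5]{PVZ}, each phase is then a run of ADMM on the smoothed problem, with penalty parameter $\beta_i/\alpha_i$ for the $i$th constraint.

\begin{proposition}\label{prop.admm}
Suppose the minimum in~\eqref{eq.xstep} is always attained. Suppose also that $M^{\rm T}\bar u\in\partial f(\bar x)$ and $-\bar u\in\partial g(M\bar x)$ for some $\bar x,\bar u$ with $\|M\bar x\|_\infty,\|\bar u\|_\infty\le R$. Then Theorem~\ref{thm.main} holds for~\eqref{eq.admm}, with $\opt=f(\bar x)+g(M\bar x)$ and with $M\hat x-y$ and $f^*(M^{\rm T}\hat u)$ in place of $\hat x-y$ and $f^*(\hat u)$ in~\eqref{eq.eps}.
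\end{proposition}
\begin{proof}
In~\eqref{eq.G}, replace $f^*$ with $f^*\circ M^{\rm T}$, and replace $x$ with $Mx$ in $G_P$. Lemma~\ref{lem.tel} holds for the sequence $Mx_k$. The optimality condition of~\eqref{eq.xstep} gives $f(x_k)+f^*(M^{\rm T}u_k)=\ip{Mx_k}{u_k}$. Apart from convexity, this is the only property of $f$ used in Lemma~\ref{lem.phase}. In Lemma~\ref{lem.extract}, the subgradient inequalities become $E_P\ge\ip{\bar u}{M\hat x-y}$ and $E_D\ge\ip{M\bar x}{\hat u-v}$. The rest of the proof is unchanged.
\end{proof}

When $f$ is a convex quadratic function, possibly restricted to an affine subspace, step~\eqref{eq.xstep} solves a linear system whose matrix is constant within a phase. This covers linear and convex quadratic programming, the LASSO, support vector machines, logistic regression, and entropy maximization. With $T=\max\{n,100\}$, each of these problems is solved to relative accuracy $\epsilon$ with $O(\log(2n/\epsilon))$ matrix factorizations and $O(n\log(2n/\epsilon))$ iterations, however ill-conditioned the data.

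\section{Final remarks.}\label{sec.final}

An error bound determines the speed of the Douglas-Rachford algorithm in a given metric. Our results show that it is no obstacle once the metric may change: for every pair of convex functions with a primal-dual solution, there is a rescaled version whose linear rate depends only on the dimension. For separable $g$ this rate matches the classical one of interior-point methods.

The results are worst-case statements in exact arithmetic. The absolute constants are large, and we have not tried to optimize them or tested the algorithm numerically. The guarantee~\eqref{eq.eps} concerns objective values and feasibility, and we do not claim that the outputs converge to a point.

Three questions remain open. First, can the two-point average be dropped? The support identification theorem of~\cite{PVZ} shows that the unperturbed iteration moves away from the boundary on its own, and a quantitative form of that theorem might supply the room that we create by perturbation. Second, can one have $O(\sqrt n\log(n/\epsilon))$ iterations and polylogarithmically many rescalings at the same time? Third, the dependence on $d$ in Theorem~\ref{thm.block} is unlikely to be optimal. For the semidefinite cone one would like a bound in terms of the order of the matrices, with metrics in which the projection onto the cone stays explicit.

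\begin{thebibliography}{99}\small

\bibitem{ATM} Adil, M., Tavakkol, S., and Madani, R. (2021). Rapid convergence of first-order numerical algorithms via adaptive conditioning. arXiv:2103.00736.

\bibitem{AZ} Ai, W. and Zhang, S. (2005). An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. {\em SIAM Journal on Optimization}, 16:400--417.

\bibitem{AHLL} Applegate, D., Hinder, O., Lu, H., and Lubin, M. (2023). Faster first-order primal-dual methods for linear programming using restarts and sharpness. {\em Mathematical Programming}, 201:133--184.

\bibitem{BGLW} Bauschke, H.~H., Goebel, R., Lucet, Y., and Wang, X. (2008). The proximal average: basic theory. {\em SIAM Journal on Optimization}, 19:766--785.

\bibitem{Chubanov} Chubanov, S. (2015). A polynomial projection algorithm for linear feasibility problems. {\em Mathematical Programming}, 153:687--713.

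\bibitem{CHTV} Cole, R., Hertrich, C., Tao, Y., and V\'egh, L.~A. (2024). A first order method for linear programming parameterized by circuit imbalance. In {\em Integer Programming and Combinatorial Optimization}.

\bibitem{DVZ} Dadush, D., V\'egh, L.~A., and Zambelli, G. (2020). Rescaling algorithms for conic feasibility. {\em Mathematics of Operations Research}, 45:732--754.

\bibitem{DR} Douglas, J. and Rachford, H.~H. (1956). On the numerical solution of heat conduction problems in two and three space variables. {\em Transactions of the American Mathematical Society}, 82:421--439.

\bibitem{GB} Giselsson, P. and Boyd, S. (2017). Linear convergence and metric selection for Douglas-Rachford splitting and ADMM. {\em IEEE Transactions on Automatic Control}, 62:532--544.

\bibitem{GT} Goldman, A.~J. and Tucker, A.~W. (1956). Theory of linear programming. In {\em Linear Inequalities and Related Systems}, pages 53--97. Princeton University Press.

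\bibitem{HYW} He, B.~S., Yang, H., and Wang, S.~L. (2000). Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. {\em Journal of Optimization Theory and Applications}, 106:337--356.

\bibitem{Karmarkar} Karmarkar, N. (1984). A new polynomial-time algorithm for linear programming. {\em Combinatorica}, 4:373--395.

\bibitem{KMM} Kojima, M., Megiddo, N., and Mizuno, S. (1993). A primal-dual infeasible-interior-point algorithm for linear programming. {\em Mathematical Programming}, 61:263--280.

\bibitem{LSZ} Lee, Y.~T., Song, Z., and Zhang, Q. (2019). Solving empirical risk minimization in the current matrix multiplication time. In {\em Conference on Learning Theory}.

\bibitem{LMYZ} Lin, T., Ma, S., Ye, Y., and Zhang, S. (2018). An ADMM-based interior-point method for large-scale linear programming. arXiv:1805.12344.

\bibitem{LM} Lions, P.-L. and Mercier, B. (1979). Splitting algorithms for the sum of two nonlinear operators. {\em SIAM Journal on Numerical Analysis}, 16:964--979.

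\bibitem{NN} Nesterov, Y. and Nemirovskii, A. (1994). {\em Interior-Point Polynomial Algorithms in Convex Programming}. SIAM.

\bibitem{NT} Nesterov, Y. and Todd, M.~J. (1997). Self-scaled barriers and interior-point methods for convex programming. {\em Mathematics of Operations Research}, 22:1--42.

\bibitem{PS} Pe\~na, J. and Soheili, N. (2020). Projection and rescaling algorithm for finding maximum support solutions to polyhedral conic systems. arXiv:2003.08911.

\bibitem{PVZ} Pe\~na, J., Vera, J.~C., and Zuluaga, L.~F. (2021). Linear convergence of the Douglas-Rachford algorithm via a generic error bound condition. arXiv:2111.06071.

\bibitem{OSQP} Stellato, B., Banjac, G., Goulart, P., Bemporad, A., and Boyd, S. (2020). OSQP: an operator splitting solver for quadratic programs. {\em Mathematical Programming Computation}, 12:637--672.

\bibitem{TKC} Tran-Dinh, Q., Kyrillidis, A., and Cevher, V. (2014). An inexact proximal path-following algorithm for constrained convex minimization. {\em SIAM Journal on Optimization}, 24:1718--1745.

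\bibitem{Vaidya} Vaidya, P.~M. (1996). A new algorithm for minimizing convex functions over convex sets. {\em Mathematical Programming}, 73:291--341.

\bibitem{vTPVZ} van Treek, K., Pe\~na, J.~F., Vera, J.~C., and Zuluaga, L.~F. (2025). Linear convergence and error bounds for optimization without strong convexity. arXiv:2510.27540.

\bibitem{Ye} Ye, Y. (1992). On the finite convergence of interior-point algorithms for linear programming. {\em Mathematical Programming}, 57:325--335.

\bibitem{Penalty} Accelerating convergence of ADMM for quadratic programming through per-constraint penalty adaptation (2026). arXiv:2612.18827.

\end{thebibliography}
\end{document}
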